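\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\def\X{\mathbf{x}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\I{{\bf 1}}
\def\var{{\rm var}}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}

\title{\Large Can a wrong learning model give shorter predictive intervals than the true one? The price of homeostasis in Jackknife-plus prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Xie and Zheng \cite{XZ} observed that a wrong learning model keeps its Jackknife-plus prediction valid and typically pays with longer intervals. We ask whether any learning algorithm can escape this payment. The answer has three parts.
\begin{itemize}
\item On average over confidence levels, none can. This holds for every IID population, every learner and every sample size. Measured in variance, the payment lies between $V$ and $\{2+1/(n-1)\}V$, where $V$ is the estimation error of the learner. Both constants are attained.
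\item At a single level, and with normal errors, some learner that is linear in the responses beats the true model in large samples if and only if the level is below a threshold of about $58.9\%$. Above the threshold, a linear learner can tie only by estimating the regression function consistently, up to an additive constant.
\item A nonlinear learner can beat the true model at any prescribed finite set of levels, for instance at $90\%$, $95\%$ and $99\%$ together, while staying arbitrarily close to the true regression function.
\end{itemize}
None of the lower bounds assumes that the learner is stable.

\section{Introduction}

In their discussion of Efron \cite{Efron}, Xie and Zheng \cite{XZ} explain the robustness of conformal prediction by a {\it homeostasis phenomenon}. The bias of a wrong model reappears in its residuals with the opposite sign, and the part that fails to cancel is absorbed by a longer interval. They give two mathematical reasons to expect the longer interval. One is a variance calculation for a fixed, untrained regression function. The other is a large-sample comparison of two nested least squares fits, with normal covariates, normal errors and the test point at the sample mean.

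Neither argument covers a general trained model. Each leave-one-out fit sees all the other errors, so the fits can move the residuals in a coordinated way, and they can even make all the residuals equal. Validity does not settle the matter either. The Jackknife-plus interval of nominal level $1-\alpha$ is only guaranteed coverage $1-2\alpha$ \cite{BCRT}, which leaves room for a learner to trade coverage for length. We study when that trade is possible.

The comparisons with oracle intervals that we know of rely on a specified model or on algorithmic stability; cf., e.g., \cite{Lei,Vovk,SL}. Under stability and stochastically bounded prediction errors, the Jackknife-plus interval is asymptotically calibrated \cite{ALS}, and a calibrated interval cannot be shorter than the best interval with the same coverage; cf.\ the oracle length in \cite{Limits} and the sharpness principle discussed in \cite{GBR}. Without stability, the closest result is that of Gasparin \cite{Gasparin}, who shows that the Jackknife-plus statistic is a $p^*$-value, so that coverage is at least nominal on average over levels. For symmetric unimodal errors, this can be turned into a large-sample version of our Proposition~\ref{P1}. We work with the lengths directly, which gives an exact inequality with no condition on the shape of the distribution.

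Our main single-level result, Proposition~\ref{P3}, concerns a class of learners that need not be stable or calibrated. For this class the coverage guarantee bounds the length below by that of the oracle interval of level $1-2\alpha$. We raise the bound to the oracle length of level $1-\alpha$, and for normal errors we find exactly the levels at which this can be done.

Section 2 treats arbitrary learners and populations. Section 3 contains two case studies at a fixed level, one on linear learners and one on nonlinear learners. Section 4 concludes, and all proofs are in the Supplementary.

\section{Predictive curves, learners and the true model}

Let $n\ge2$ and $N=n+1$. The pairs $(\X_i,y_i)$, $i=1,\ldots,N$, are IID, with $\X_i$ in a Euclidean space and $\E|y_i|<\infty$. The first $n$ pairs are observed, and $(\X_{new},y_{new})=(\X_N,y_N)$. Write $\mu_0(\X)=\E(y|\X)$ and $\epsilon_i=y_i-\mu_0(\X_i)$. A {\it learner} is a measurable rule that turns $n-1$ observations into a real function $\hat\mu(\cdot)$ and ignores their order. We write $\hat\mu_{ij}$ for the fit that omits observations $i$ and $j$ from the $N$ pairs.

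\subsection{Jackknife-plus intervals and their oracle counterparts}

The procedure of \cite{XZ}, a signed version of that in \cite{BCRT}, is built from the $n$ values
\[
T_i=\hat\mu_{iN}(\X_{new})+y_i-\hat\mu_{iN}(\X_i),\qquad i=1,\ldots,n .
\]
Their empirical distribution function $Q_n$ is the predictive distribution, and $PV_n=2\min\{Q_n,1-Q_n\}$ is the predictive curve. For $0<\alpha<1$, the set $\{y:PV_n(y)\ge\alpha\}$ agrees, up to an endpoint, with the predictive interval
\begin{equation}\label{C}
C_\alpha=[T_{(k)},\,T_{(n+1-k)}],\qquad k=\lceil n\alpha/2\rceil .
\end{equation}
We denote its length by $|C_\alpha|$. With $b_{ij}=\hat\mu_{ij}-\mu_0$, we have
\begin{equation}\label{D}
T_i=\mu_0(\X_{new})+\epsilon_i+D_{iN},\qquad D_{ij}=b_{ij}(\X_j)-b_{ij}(\X_i)=-D_{ji}.
\end{equation}
In the language of \cite{XZ}, $D_{iN}$ is the sum of the {\it bias} and the {\it shift}.

The {\it oracle interval} $C_\alpha^*$ is obtained by applying (\ref{C}) to $n$ independent draws from the true conditional distribution of $y_{new}$ given $\X_{new}$. If the errors are independent of the covariates, we may take these draws to be $\mu_0(\X_{new})+\epsilon_i$. Then $C^*_\alpha$ is the Jackknife-plus interval of a user who knows $\mu_0$ exactly.

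\subsection{No learner is shorter on average over levels}

The area under the predictive curve, cut off at height $\beta$, is
\[
\int\min\{PV_n(y),\beta\}\,dy=\int_0^\beta|C_\alpha|\,d\alpha .
\]
No learner can bring its expectation below that of the oracle.

\begin{prop}\label{P1}
For every population, every learner, every $n\ge2$ and every $\beta\in(0,1]$,
\[
\E\int_0^\beta|C_\alpha|\,d\alpha\ \ge\ \E\int_0^\beta|C^*_\alpha|\,d\alpha .
\]
\end{prop}

The errors may be skewed, discrete or heteroscedastic, and the learner needs no moments. The reason is an exact form of homeostasis: bias and shift cancel in expectation even after we condition on the positions of all the responses within their conditional distributions. The next example shows that the construction of $T_i$ and the IID assumption are both needed.

\begin{example}
Let $\mu_0=0$. The learner that predicts minus the sum of its training responses has all leave-one-out residuals equal to $\sum_{i\le n}y_i$. The ordinary signed jackknife intervals, which add quantiles of these residuals to a single point prediction, then have length zero.

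Next, let $\X_{new}=\X^\circ$ be a fixed point of probability zero. Consider the learner that predicts the sum of its training responses at $\X^\circ$ and zero elsewhere. All the $T_i$ coincide, so every $C_\alpha$ has length zero.
\end{example}

\subsection{The price of a wrong model is its estimation error}

We now measure the extra spread. Let $\bar T=n^{-1}\sum_iT_i$ and $s^2=(n-1)^{-1}\sum_i(T_i-\bar T)^2$, and define
\[
\sigma^2=\E\epsilon_1^2,\qquad V=\E\,\var\{\hat\mu(\X)-\mu_0(\X)\mid\hbox{training data}\},\qquad
\chi=\tfrac16\E(D_{12}+D_{23}+D_{31})^2 .
\]
Here $\hat\mu$ is trained on $n-1$ observations and $\X$ is a fresh draw. Thus $V$ is the mean squared error of $\hat\mu$ as an estimator of $\mu_0$, after the best constant has been subtracted from each fit. The quantity $\chi$ measures instability. It vanishes when the fit does not depend on the data.

\begin{prop}\label{P2}
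Suppose $\sigma^2$ and $V$ are finite. Then $\E(\bar T-y_{new})=0$, and
\begin{equation}\label{var}
\E s^2=\sigma^2+V+\chi,\qquad
\E(\bar T-y_{new})^2=\frac{n+1}{n}(\sigma^2+V)-\frac{n-1}{n}\chi .
\end{equation}
Moreover,
\begin{equation}\label{price}
V\ \le\ \E s^2-\sigma^2\ \le\ \Big(2+\frac1{n-1}\Big)V .
\end{equation}
If the covariate distribution has no atoms, then for every $n\ge2$ each inequality in (\ref{price}) is an equality for some learner with $V>0$.
\end{prop}

The calculation for a fixed function in \cite[Section 2.3]{XZ} corresponds to $\chi=0$. Training can only add to it, much as the jackknife variance estimate errs upward \cite{ES}. The proof splits the antisymmetric array $D_{ij}$ into differences and cycles, an idea familiar from paired comparisons \cite{JLYY}.

By (\ref{price}), efficient prediction is as hard as estimation. Over any class of populations, the minimax value of $\E s^2-\sigma^2$ and that of $V$ agree within the factor $2+1/(n-1)$. The second identity in (\ref{var}) shows what homeostasis gives in return. The mean of the predictive distribution has at most $1+1/n$ times the risk that the learner would have if an oracle corrected its intercept for each training set.

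Xie and Zheng list two harms of a wrong model: long intervals for IID test data, and wrong predictions for non-IID test data. The first controls the second. Suppose the errors are independent of the covariates, and let $Q_n^*$ be the predictive distribution under $\hat\mu=\mu_0$. By (\ref{D}), the squared Wasserstein distance $W_2^2(Q_n,Q_n^*)$ is at most $n^{-1}\sum_iD_{iN}^2$, which has mean $2V$. If $\X_{new}$ is drawn instead from a distribution with density ratio at most $\Gamma$, it follows that
\[
\E_{\rm shifted}\,W_2^2(Q_n,Q_n^*)\ \le\ 2\Gamma\,(\E_{\rm IID}\,s^2-\sigma^2).
\]

\section{Case studies: prediction at a fixed confidence level}

In practice one level is reported, and the results above do not say what happens there. In this section we assume
\begin{equation}\label{model}
y_i=\mu_0(\X_i)+\epsilon_i,\qquad \epsilon_i\hbox{ independent of }\X_i .
\end{equation}
The errors have a fixed distribution function $F$ with a finite mean. Their density $f$ is symmetric, nonincreasing on $[0,\infty)$, and continuous in the interior of its support. The covariate distribution has no atoms, a condition used only in the constructions. The covariate distribution, its dimension, $\mu_0$ and the learner may all change with $n$.

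The oracle length $|C_\alpha^*|$ converges to
\[
w_\alpha=2F^{-1}(1-\alpha/2).
\]
Let $H(w)=\P(|\epsilon|\le w/2)$. This function is concave, and it is the largest probability that $F$ gives to an interval of length $w$. Hence $\P(y_{new}\in C_\alpha)\le H(\E|C_\alpha|)$. For $\alpha<1/2$, the coverage guarantee of \cite{BCRT,XZ} therefore yields
\begin{equation}\label{old}
\liminf_{n\to\infty}\E|C_\alpha|\ge w_{2\alpha}.
\end{equation}
We ask when $w_{2\alpha}$ can be replaced by $w_\alpha$.

\subsection{Learners that are linear in the responses}

Call a learner {\it linear} if
\[
\hat\mu(\X)=l_0(\X)+\sum_il_i(\X)\,y_i ,
\]
where the functions $l_0,l_1,\ldots$ may depend on the training covariates. Examples are least squares on any set of features, minimum-norm interpolation, ridge regression, kernel smoothers, splines and nearest neighbors, with tuning that does not use the responses. We put no bound on the weights or on the dimension. The class even contains the learner used in \cite{BCRT} to attain coverage $1-2\alpha$ with absolute residuals, since that learner ignores the responses.

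The answer for this class is governed by the condition
\begin{equation}\label{crit}
(1-\alpha)(1-\alpha/2)\ \ge\ w_\alpha\,f(w_\alpha/2).
\end{equation}
For normal errors, (\ref{crit}) holds exactly when $1-\alpha\ge\gamma^*=2\Phi(z^*)-1\approx0.589$. Here $z^*\approx0.822$ is the unique positive root of $\{2\Phi(z)-1\}\Phi(z)=2z\Phi'(z)$; cf.\ Lemma A3.

\begin{prop}\label{P3}
Assume model (\ref{model}) and fix $\alpha\in(0,1)$.
\begin{itemize}
\item[(a)] Suppose (\ref{crit}) holds, and either the errors are normal or $\alpha\le1/4$. Then every sequence of linear learners satisfies
\[
\liminf_{n\to\infty}\E|C_\alpha|\ge w_\alpha .
\]
\item[(b)] Suppose (\ref{crit}) holds and the errors are normal. If linear learners have $\E|C_\alpha|\to w_\alpha$ along a sequence of sample sizes, then along that sequence
\[
D_{12}=o_p(1)\quad\hbox{and}\quad \sup_y\big|Q_n(y)-F\{y-\mu_0(\X_{new})\}\big|=o_p(1).
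\]
\item[(c)] If (\ref{crit}) fails, some sequence of linear learners has $\lim_{n\to\infty}\E|C_\alpha|<w_\alpha$.
\end{itemize}
\end{prop}

Parts (a) and (b) are a counterpart of \cite[Proposition 2]{XZ} for an IID test point, with least squares replaced by any linear learner and with no condition on the design. The conclusion $D_{12}=o_p(1)$ says that $\hat\mu-\mu_0$ is asymptotically constant. So, with normal errors, a linear learner that stays wrong has a strictly longer $95\%$ interval. One that reaches the oracle length at this single level recovers the whole conditional distribution. It is then asymptotically valid at all levels and under every covariate shift with a bounded density ratio.

Linearity enters through Lemma A1: if many responses have a noticeable effect on $D_{ij}$, then $D_{ij}$ is very large. Parts (a) and (b) therefore also hold for any learner whose prediction at a fresh point changes by $o_p(1)$ when one training response is redrawn.

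The threshold has the following interpretation. A linear learner can collapse the predictive distribution of an individual only by moving it far from the truth. Suppose it does so for a small fraction $\pi$ of individuals, saving $\pi w_\alpha$ in expected length. These individuals then contribute outlying values to everyone else's predictive distribution. The learner can switch the collapse off in a fraction $\alpha/2$ of its fits without losing it, so the outliers have mass about $\pi(1-\alpha/2)$. They lengthen the other intervals by about $\pi(1-\alpha/2)(1-\alpha)/f(w_\alpha/2)$. Condition (\ref{crit}) says that this loss is at least the saving, and part (a) shows that no other linear strategy gains either.

Giving up on a minority of test points is a known way to reduce average length \cite{Limits,Min}. In (c) it has to be done by the learner alone, with the Jackknife-plus procedure unchanged. The switch is a sum modulo one, after the modular sums of Bian and Barber \cite{BB}.

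\subsection{A nonlinear learner that beats the true model}

Without linearity, no level is safe.

\begin{prop}\label{P4}
Assume model (\ref{model}) and fix distinct $\alpha_1,\ldots,\alpha_m\in(0,1)$. For every sufficiently small $\delta>0$, there is a learner with $\sup_\X|\hat\mu(\X)-\mu_0(\X)|\le\delta$ such that, for each $l=1,\ldots,m$, the length $|C_{\alpha_l}|$ converges in probability and in mean, as $n\to\infty$, to a constant of the form
\[
w_{\alpha_l}-\delta/4+o(\delta)\qquad(\delta\to0).
\]
\end{prop}

Since the convergence is in probability, the interval is shorter for almost all training sets and individuals. On half of the covariate space, the learner adds $\pm\delta$ to $\mu_0$. The sign is the parity of the number of times that the training errors exceed certain thresholds. A parity was used in \cite{BCRT} to lower coverage. Here it is applied to the errors, and it pushes predictive mass inward across the reported quantiles. By Proposition~\ref{P1}, the saving must be repaid at other levels.

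\section{Conclusion}

The price of homeostasis described in \cite{XZ} cannot be avoided if it is measured by the area under the predictive curve or by the predictive variance. In the second case it equals the estimation error up to a sharp factor of about two. At a single conventional level and with normal errors, all linear learners pay it as well, stable or not, but some nonlinear learners do not. A comparison of black boxes by their $95\%$ lengths can therefore rank a wrong model above the truth, while a comparison by expected area cannot. This is a further reason to report the whole predictive curve.

We have not determined the smallest length that an unrestricted learner can reach at a fixed level. By (\ref{old}) and Proposition~\ref{P4}, it lies in $[w_{2\alpha},w_\alpha)$ when $\alpha<1/2$. Nor do we claim that (\ref{crit}) is sufficient for non-normal errors at levels below $75\%$.

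\section*{Supplementary: Proofs of Propositions 1--4}

Put $A_{ij}=\epsilon_i-\epsilon_j+D_{ij}$, so that $T_i-y_{new}=A_{iN}$. The arrays $A$ and $D$ are antisymmetric, and their distributions are unchanged by relabeling the $N$ observations. Every antisymmetric array satisfies
\begin{equation}\label{tri}
2A_{12}=(A_{12}-A_{32})+(A_{31}-A_{21})+(A_{13}-A_{23}).
\end{equation}

\subsection*{S.1 \, Proof of Proposition 1}

For $k\le n/2$, let $c_k$ be the length of $(0,\beta)\cap(2(k-1)/n,\,2k/n]$. The $c_k$ are nonincreasing and $c_1>0$. Hence
\[
J(T):=\int_0^\beta|C_\alpha|\,d\alpha=\sum_{k\le n/2}c_k\{T_{(n+1-k)}-T_{(k)}\}=\sum_{i=1}^n\lambda_iT_{(i)}
\]
for constants $\lambda_1\le\cdots\le\lambda_n$. We may assume $\E J(T)<\infty$. Then $\E|T_1-T_2|<\infty$, because $c_1>0$. Each bracket in (\ref{tri}) is distributed as $T_1-T_2$, so $A_{12}$ and all the $T_i$ are integrable.

Represent the responses as $y_i=\psi(\X_i,U_i)$, where $\psi(\X,\cdot)$ is the conditional quantile function and the $U_i$ are IID uniform and independent of the covariates. Let $U=(U_1,\ldots,U_n)$ and $\bar\psi(u)=\E\psi(\X_1,u)$. Exchanging $\X_i$ and $\X_N$ preserves the joint distribution given $U$. It leaves $\hat\mu_{iN}$ unchanged and reverses the sign of $T_i-y_i=\hat\mu_{iN}(\X_N)-\hat\mu_{iN}(\X_i)$. Therefore
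\[
\E(T_i\mid U)=\E(y_i\mid U)=\bar\psi(U_i).
\]
The oracle draws can be taken to be $T_i^*=\psi(\X_N,U_i)$, and they also satisfy $\E(T_i^*\mid U)=\bar\psi(U_i)$.

Let $r_i$ be the rank of $U_i$ in $U$. The $T_i^*$ are ordered as the $U_i$ are, so $J(T^*)=\sum_i\lambda_{r_i}T_i^*$. The rearrangement inequality gives $J(T)\ge\sum_i\lambda_{r_i}T_i$. Thus
\[
\E J(T)\ge\E\sum_i\lambda_{r_i}\bar\psi(U_i)=\E J(T^*),
\]
as claimed. \qed

\subsection*{S.2 \, Proof of Proposition 2}

Given the other observations, $A_{12}$ is the difference of two IID residuals of $\hat\mu_{12}$. So $\E A_{12}=0$ and $\E A_{12}^2=2v$, where $v=\sigma^2+V$. In particular $\E(\bar T-y_{new})=0$. Let $\rho=\E A_{1N}A_{2N}$. The errors cancel around a cycle, and hence
\[
6\chi=\E(A_{12}+A_{23}+A_{31})^2=6v-6\rho .
\]
Also $\E s^2=\frac12\E(A_{1N}-A_{2N})^2=2v-\rho$ and $\E(\bar T-y_{new})^2=\{2v+(n-1)\rho\}/n$. Substituting $\rho=v-\chi$ proves (\ref{var}) and the lower bound in (\ref{price}).

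For the upper bound we show $\chi\le nV/(n-1)$. The same expansion for $D$ gives $\chi=V-\E D_{1N}D_{2N}$. Subtract from each $b_{ij}$ its mean over the covariate distribution, which does not change $D$. Then $\E b_{1N}(\X_N)b_{2N}(\X_2)=0$, by integrating over $\X_N$, and likewise with $1$ and $2$ exchanged. It follows that
\begin{equation}\label{two}
\E D_{1N}D_{2N}=\E\, b_{1N}(\X_N)b_{2N}(\X_N)+\E\, b_{1N}(\X_1)b_{2N}(\X_2).
\end{equation}
In the first term, the two factors are IID given observations $3,\ldots,N$. That term is therefore nonnegative. The $n$ variables $b_{iN}(\X_i)$ are exchangeable with second moment $V$, and $\E\{\sum_ib_{iN}(\X_i)\}^2\ge0$. So the second term is at least $-V/(n-1)$, which gives the bound.

A learner that returns a fixed function has $\chi=0$ and attains the lower bound. For the upper bound, take bounded orthonormal functions $g,h$ of $\X$ with mean zero, and set
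\[
\hat\mu(\X)-\mu_0(\X)=(n-1)h(\X)\prod_ig(\X_i)-g(\X)\sum_ih(\X_i)\prod_{j\ne i}g(\X_j),
\]
where the indices run over the $n-1$ training points. Here $V=n(n-1)>0$. The right side integrates to zero in each argument, so the first term of (\ref{two}) vanishes. With $G_i=h(\X_i)\prod_{j\le n,\,j\ne i}g(\X_j)$, we have $b_{iN}(\X_i)=nG_i-\sum_{j\le n}G_j$. These sum to zero, so the second term equals $-V/(n-1)$. \qed

\subsection*{S.3 \, Proof of Proposition 3}

Write $a=\alpha/2$, $\gamma=1-\alpha$, $z=w_\alpha/2$ and $D_i=D_{iN}$. Let $\ell$ be the inverse of $H$ on $[0,1)$, so that $\ell(\gamma)=w_\alpha$ and $\ell'(\gamma)=1/f(z)$. For an interval $I$, we write $F(I)$ for its probability under the error distribution.

\medskip
{\bf Lemma A1:} Let $D_1^{(j)}$ be $D_1$ with $\epsilon_j$ replaced by an independent copy. For every sequence of linear learners and every Lipschitz $g:\mathbb R\to[0,1]$ with compact support,
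\begin{equation}\label{stab}
\E|g(D_1)-g(D_1^{(2)})|\to0 .
\end{equation}

{\bf Proof of Lemma A1.} By symmetry, it suffices to bound the average of $\E|g(D_1)-g(D_1^{(j)})|$ over $j=2,\ldots,n$. Condition on all covariates. Then $D_1=M_0+\sum_{j=2}^nM_j\epsilon_j$ for constants $M_j$. Fix $\eta>0$, and let $L$ be the Lipschitz constant of $g$.

If at most $\sqrt n$ of $|M_2|,\ldots,|M_n|$ exceed $\eta$, the conditional average is at most $\sqrt n/(n-1)+2L\eta\,\E|\epsilon|$.

Otherwise we use the Kolmogorov--Rogozin inequality \cite{Rogozin}. For $\lambda>0$, let ${\cal L}(\xi)=\sup_t\P(t\le\xi\le t+\lambda)$. The inequality states that independent variables $\xi_j$ satisfy
\[
{\cal L}\Big(\sum_j\xi_j\Big)\le C\Big[\sum_j\{1-{\cal L}(\xi_j)\}\Big]^{-1/2}
\]
with an absolute constant $C$. Take $\lambda=\eta\,\ell(1/2)$, so that ${\cal L}(M_j\epsilon_j)\le1/2$ whenever $|M_j|>\eta$. Cover the support of $g$ by finitely many intervals of length $\lambda$. Then $D_1$, and likewise each $D_1^{(j)}$, lies in the support with conditional probability at most $C'n^{-1/4}$, where $C'$ depends only on $g$, $\eta$ and $F$.

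Both bounds are uniform in the covariates. Let $n\to\infty$ and then $\eta\to0$. \qed

\medskip
{\bf Lemma A2:} Suppose (\ref{stab}) holds for all such $g$. Let $K_n\to\infty$ be such that $D_1\I_{\{|D_1|\le K_n\}}$ is tight. Then, with the supremum taken over closed intervals,
\[
\E\sup_I\bigg|\frac1n\sum_{i:\,|D_i|\le K_n}\big\{\I_{\{\epsilon_i+D_i\in I\}}-F(I-D_i)\big\}\bigg|\to0 .
\]

{\bf Proof of Lemma A2.} Let $h_t(e)=\I_{\{e\le t\}}-F(t)$ and $Z_g(t)=n^{-1}\sum_ig(D_i)h_t(\epsilon_i)$. The error $\epsilon_2$ is independent of $(D_1^{(2)},\epsilon_1,D_2)$, so $\E g(D_1^{(2)})h_t(\epsilon_1)g(D_2)h_t(\epsilon_2)=0$. Hence
\[
\E Z_g(t)^2\le n^{-1}+\E|g(D_1)-g(D_1^{(2)})|\to0 .
\]
Since $g\ge0$ and $F$ is continuous, bracketing $t$ on a finite grid gives $\E\sup_t|Z_g(t)|\to0$.

It is enough to prove the lemma for half-lines $I=(-\infty,t]$, since closed intervals follow by differences and left limits. Fix $\eta>0$ and choose $K$ with $\P(K<|D_1|\le K_n)\le\eta$ for all $n$. Consider $g_l(d)=(1-|d/\eta-l|)_+$ for the integers $|l|\le K/\eta+1$. Their sum is at most one, equals one on $[-K,K]$, and vanishes outside $[-K_n,K_n]$ for large $n$. If $g_l(D_i)>0$, then
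\[
\I_{\{\epsilon_i\le t-l\eta-\eta\}}\le\I_{\{\epsilon_i+D_i\le t\}}\le\I_{\{\epsilon_i\le t-l\eta+\eta\}},
\]
and both $F(t-l\eta\pm\eta)$ are within $H(2\eta)$ of $F(t-D_i)$. The supremum over half-lines is thus at most
\[
\sum_l\sup_t|Z_{g_l}(t)|+H(2\eta)+n^{-1}\#\{i:K<|D_i|\le K_n\}.
\]
Its mean is at most $o(1)+H(2\eta)+\eta$, and $\eta$ is arbitrary. \qed

\medskip
{\bf Lemma A3:} For normal errors, (\ref{crit}) holds exactly when $\gamma\ge\gamma^*$, and $\gamma^*>1/2$. When it holds,
\begin{equation}\label{curv}
\ell(\gamma t)\ge w_\alpha\,t\Big\{1+\frac{a(t^2-1)}{2(1-a)}\Big\},\qquad1\le t<1/\gamma .
\end{equation}

{\bf Proof of Lemma A3.} By scaling, assume unit variance. The odd function $\ell(u)=2\Phi^{-1}\{(1+u)/2\}$ satisfies $\ell''=\ell(\ell')^2/4$. By induction, all its derivatives are nonnegative on $[0,1)$. Bernstein's theorem on absolutely monotone functions then gives $\ell(u)=\sum_{r\ge0}c_ru^{2r+1}$ on $[0,1)$, with $c_r\ge0$.

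The weights $\omega_r=c_r\gamma^{2r+1}/\ell(\gamma)$ sum to one. Let $\kappa(\gamma)=\gamma\ell'(\gamma)/\ell(\gamma)=\sum_r(2r+1)\omega_r$. It is nondecreasing, because $\gamma\kappa'(\gamma)$ is the variance of $2r+1$ under these weights. Condition (\ref{crit}) reads $\kappa(\gamma)(1+\gamma)/2\ge1$. The left side increases strictly from $1/2$ to $\infty$, so there is a unique threshold $\gamma^*$. At $\gamma=1/2$ the two sides of (\ref{crit}) are $0.375$ and $0.428\ldots$, so $\gamma^*>1/2$.

Finally, $t^{2r}\ge1+r(t^2-1)$ gives
\[
\ell(\gamma t)/w_\alpha=t\sum_r\omega_rt^{2r}\ge t\{1+(\kappa-1)(t^2-1)/2\},
\]
and (\ref{crit}) says that $\kappa-1\ge a/(1-a)$. \qed

\medskip
{\bf Proof of Proposition 3(a).} In both cases $a<1/4$. It suffices to consider a subsequence along which $\E|C_\alpha|$ has a finite limit, and we pass to further subsequences as needed.

{\it Step 1: separating moderate from large values of $D_{ij}$.} We may assume that $|D_1|$ converges in distribution on $[0,\infty]$. Let $\nu$ be the limiting mass of $[0,\infty)$. For each fixed $K$ we have $\limsup_n\P(|D_1|\le4K)\le\nu$. The same bound then holds with $K$ replaced by a sequence $K_n\to\infty$ that grows slowly enough. On the other hand, $\liminf_n\P(|D_1|<K)$ tends to $\nu$ as $K\to\infty$. Hence $D_1\I_{\{|D_1|\le4K_n\}}$ is tight. In particular, Lemma A2 applies and $\P(K_n<|D_1|\le4K_n)\to0$.

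Let each $j\le N$ in turn be the test point. Let $I_j$ be the interval (\ref{C}) formed from the values $\epsilon_i+D_{ij}$, $i\ne j$, and let $W_j$ be its length. Each $W_j$ is distributed as $|C_\alpha|$. Let $\Delta_j$ be the supremum in Lemma A2 with $j$ as the test point, and put
\[
\zeta_j=\Delta_j+\I_{\{W_j>K_n\}}+n^{-1}\#\{i\ne j:|\epsilon_i|>K_n\hbox{ or }K_n<|D_{ij}|\le4K_n\}.
\]
The $\zeta_j$ have a common mean, which tends to zero.

Join $i$ and $j$ by an edge, written $i\sim j$, if $|D_{ij}|\le K_n$. Let $nm_j$ be the degree of $j$. Call $j$ {\it high} if $I_j\subset(2K_n,\infty)$, {\it low} if $I_j\subset(-\infty,-2K_n)$, and {\it central} otherwise. Denote the fractions of such indices by $q_+$, $q_-$ and $p$, and let $q=q_++q_-=1-p$.

{\it Step 2: central indices.} The interval $I_j$ contains at least $n-2k+2\ge\gamma n$ of its values. If $j$ is central and $W_j\le K_n$, then $I_j\subset[-3K_n,3K_n]$. A value in $I_j$ with $|\epsilon_i|\le K_n$ then has $|D_{ij}|\le4K_n$. If $W_j>K_n$, then $\zeta_j\ge1$. In either case, for central $j$,
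\begin{equation}\label{cen}
\gamma\le\frac1n\sum_{i\sim j}F(I_j-D_{ij})+\zeta_j\le m_jH(W_j)+\zeta_j .
\end{equation}
Let $M=N^{-1}\sum_{j\ \rm central}m_j$ and $\bar W=N^{-1}\sum_{j\le N}W_j$. Take square roots in (\ref{cen}) and sum over central $j$. The Cauchy--Schwarz inequality and the concavity and monotonicity of $H$ give
\begin{equation}\label{CS}
p^2\gamma\le M\,pH(\bar W/p)+o_p(1).
\end{equation}
Here $pH(\bar W/p)$ is defined as zero at $p=0$, which makes it continuous.

{\it Step 3: counting edges.} This step adapts the tournament count of \cite{BCRT}. If $j$ is high, fewer than $an$ of its values are at most $2K_n$. Thus at most $(a+\zeta_j)n$ indices $i$ have $D_{ij}\le K_n$. Sum this count over high $j$. By antisymmetry, each unordered pair of high indices contributes at least one. So does each of the $e_+$ edges between a high and a central index. Therefore
\[
e_+/N^2\le aq_+-q_+^2/2+o_p(1).
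\]
The same bound, with $q_-$, holds for the $e_-$ edges between low and central indices. We have $nNM\le(Np)^2+e_++e_-$ and $q_+^2+q_-^2\ge q^2/2$. It follows that
\begin{equation}\label{count}
0\le aq-q^2/4+o_p(1),\qquad M\le p^2+aq-q^2/4+o_p(1).
\end{equation}

{\it Step 4: passing to the limit.} Since $\E\bar W=\E|C_\alpha|$ is bounded, we may assume that $(p,\bar W)$ converges in distribution. From now on $(p,W)$ denotes the limit, and $q=1-p$. By (\ref{count}), $q\le4a<1$ almost surely. Put
\[
t=\frac{p}{p^2+aq-q^2/4}.
\]
From (\ref{CS}), (\ref{count}) and $a-q/4\le ap$, we get almost surely
\begin{equation}\label{lim}
H(W/p)\ge\gamma t,\qquad 1/t\le p+aq\le1 .
\end{equation}
We show that (\ref{lim}) implies $W\ge w_\alpha$. Fatou's lemma then gives $\lim\E|C_\alpha|\ge\E W\ge w_\alpha$.

Suppose first that $\alpha\le1/4$. By concavity, $H(w)\le\gamma+f(z)(w-w_\alpha)$. Using (\ref{lim}) and then (\ref{crit}),
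\[
W\ge p\Big\{w_\alpha+\frac{\gamma(t-1)}{f(z)}\Big\}\ge w_\alpha\,\frac{pt-ap}{1-a}.
\]
It remains to check that $pt\ge1-aq$. This holds because $a\le1/8$ and
\[
p^2-(1-aq)(p^2+aq-q^2/4)=q^2\big(\tfrac14-2a+a^2+\tfrac34aq\big)\ge0 .
\]

Suppose next that the errors are normal. Then $H<1$, so $t<1/\gamma$ and $W\ge p\,\ell(\gamma t)$. The second part of (\ref{lim}) gives $pt\ge(1-at)/(1-a)$. By (\ref{curv}),
\begin{equation}\label{normal}
\frac{W}{w_\alpha}\ge\frac{(1-at)(2-3a+at^2)}{2(1-a)^2}=1+\frac{a(t-1)^2(\gamma-at)}{2(1-a)^2}.
\end{equation}
Since $a<1/4<\gamma^2$, we have $at<a/\gamma<\gamma$. So the right side is at least one, with equality only if $t=1$. \qed

\medskip
{\bf Proof of Proposition 3(b).} It suffices to show that every subsequence has a further one along which the conclusion holds, so we work along the subsequence constructed above. Now $\E W\le w_\alpha$, and hence $W=w_\alpha$ almost surely. Then $t=1$ by (\ref{normal}), and $q=0$ by (\ref{lim}). So a given index is central with probability tending to one. Taking expectations in the first inequality of (\ref{cen}) yields
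\[
\E F(I_2-D_{12})\ge\gamma-o(1).
\]
For $w\ge0$ and $d\in\mathbb R$, define
\[
\Psi(w,d)=\gamma+f(z)(w-w_\alpha)-\P(|\epsilon+d|\le w/2).
\]
This function is continuous and nonnegative. For normal errors it vanishes only at $(w_\alpha,0)$. It tends to infinity with $w$, uniformly in $d$. As $|d|\to\infty$ with $w$ bounded, its lower limit is at least $\gamma-f(z)w_\alpha>0$. Thus $\Psi$ is bounded away from zero outside every neighborhood of $(w_\alpha,0)$.

Let $c_2$ be the midpoint of $I_2$. Since $\E W_2\to w_\alpha$, we have shown that $\E\Psi(W_2,D_{12}-c_2)\to0$. Hence $D_{12}-c_2=o_p(1)$. By symmetry $D_{32}-c_2=o_p(1)$, so $D_{12}-D_{32}=o_p(1)$. Identity (\ref{tri}), applied to $D$, now gives $D_{12}=o_p(1)$.

For each $\eta>0$, therefore, all but $o_p(n)$ of the $D_i$ are at most $\eta$ in absolute value. The statement about $Q_n$ follows from (\ref{D}), the Glivenko--Cantelli theorem and the uniform continuity of $F$. \qed

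\medskip
{\bf Proof of Proposition 3(c).} Fix $0<\pi<a$ and let $r=a-\pi$. Because the covariate distribution has no atoms, there are independent functions $u(\X)$ and $v(\X)$ such that $u$ takes the values $-1,0,1$ with probabilities $\pi/2,1-\pi,\pi/2$, and $v$ is uniform on $[0,1)$. For a training set, let $\xi=1$ if the fractional part of $\sum_iv(\X_i)$ is at least $r$, and $\xi=0$ otherwise. Define the linear learner
\[
\hat\mu(\X)=\mu_0(\X)+\xi\Big[n^2u(\X)+|u(\X)|\sum_i\{y_i-\mu_0(\X_i)\}\Big].
\]
Write $u_i=u(\X_i)$ and $\Sigma=\sum_{i\le n}\epsilon_i$, and let $\xi_i$ be the value of $\xi$ for $\hat\mu_{iN}$. Then
\[
T_i-\mu_0(\X_N)=\epsilon_i+\xi_i\big\{n^2(u_N-u_i)+(|u_N|-|u_i|)(\Sigma-\epsilon_i)\big\}.
\]

We have $\xi_i=1$ exactly when $v(\X_i)$ lies in a certain arc of length $1-r$ modulo one. The arc is random, but it is the same for all $i$. Apply the Vapnik--Chervonenkis inequality uniformly over arcs. Outside an event of probability $o(n^{-2})$, for each $c\in\{-1,0,1\}$, the fraction of indices with $\xi_i=1$ and $u_i=c$ is within $n^{-1/4}$ of $(1-r)\P(u=c)$. The exceptional event depends only on the covariates, and the mean of $|C_\alpha|$ given the covariates is $O(n^2)$ uniformly. This event thus contributes $o(1)$ to $\E|C_\alpha|$, and we work outside it.

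If $u_N\ne0$, all indices with $\xi_i=1$ and $u_i=0$ give the same value $n^2u_N+\Sigma$. The remaining fraction tends to $1-(1-r)(1-\pi)=a-r\pi<a$. Hence $|C_\alpha|=0$ for large $n$.

If $u_N=0$, the indices with $\xi_i=1$ and $u_i\ne0$ have limiting fraction $\theta=\pi(1-r)<a$. Their values are $-n^2u_i+O_p(n)$, uniformly in $i$, and the two signs occur in equal limiting proportions. The other values equal $\epsilon_i$ and are IID given the covariates. So $|C_\alpha|$ converges in probability to $\ell\{\gamma/(1-\theta)\}$. For large $n$, at least $(a-\theta)n/2$ of these unaltered values lie at or beyond each endpoint. Therefore $|C_\alpha|$ is at most a constant multiple of $n^{-1}\sum_i|\epsilon_i|$, which is uniformly integrable.

Combining the two cases,
\[
\lim_{n\to\infty}\E|C_\alpha|=(1-\pi)\,\ell\Big(\frac{\gamma}{1-\pi(1-a+\pi)}\Big).
\]
At $\pi=0$ the right side equals $w_\alpha$ and has derivative $-w_\alpha+\gamma(1-a)/f(z)$. This derivative is negative when (\ref{crit}) fails, so a small $\pi$ proves the claim. \qed

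\subsection*{S.4 \, Proof of Proposition 4}

Let $z_l=w_{\alpha_l}/2$ and $\tau_l=z_l+3\delta/8$. Define the even function
\[
S(e)=(-1)^{\#\{l:\,|e|>\tau_l\}}.
\]
Take $\delta$ small enough that its jump points $\pm\tau_l$ are more than $4\delta$ from each other and from the boundary of the support of $f$. Choose $u(\X)\in\{0,1\}$ with $\P(u=1)=1/2$, and let
\[
\hat\mu(\X)=\mu_0(\X)+\delta\,u(\X)\prod_iS\{y_i-\mu_0(\X_i)\},
\]
where the product is over the training set. With $u_i=u(\X_i)$ and $\theta=(2u_N-1)\prod_{i\le n}S(\epsilon_i)$, we get
\[
T_i-\mu_0(\X_N)=\epsilon_i+\theta\,\delta\,S(\epsilon_i)\,\I_{\{u_i\ne u_N\}} .
\]
Substitute any one of the four possible values of $(u_N,\theta)$ as a constant in the right side. The result is an IID sample. For $\theta=1$ its distribution function is
\[
G(t)=\tfrac12F(t)+\tfrac12\P\{\epsilon+\delta S(\epsilon)\le t\},
\]
and for $\theta=-1$ its distribution is the mirror image. Mirror images have the same equal-tailed lengths. The function $G$ is continuous, and it is strictly increasing inside the support of $f$, where the relevant quantiles lie. So the sample lengths in all four cases converge to $G^{-1}(1-\alpha_l/2)-G^{-1}(\alpha_l/2)$. Since $|C_{\alpha_l}|$ always equals one of these four lengths, it has the same limit in probability. It is at most $2\delta$ plus a constant multiple of $n^{-1}\sum_i|\epsilon_i|$, so it also converges in mean.

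It remains to locate the quantiles of $G$. If $\tau$ is a jump point of $S$ and $|t-\tau|<\delta$, then
\[
2G(t)=\begin{cases}F(t)+F(t-\delta)+F(t+\delta)-F(\tau)&\hbox{if $S$ jumps down at $\tau$},\\
F(t)+F(\tau)&\hbox{if $S$ jumps up at $\tau$}.\end{cases}
\]
Take $\tau=\pm\tau_l$ and $t=\pm(z_l+x\delta)$ with the same sign, where $|x-3/8|<1$. Uniformly in $x$,
\[
G(t)-F(\pm z_l)=\begin{cases}\pm\frac12\delta f(z_l)(3x-3/8)+o(\delta)&\hbox{at a downward jump},\\[2pt]
\pm\frac12\delta f(z_l)(x+3/8)+o(\delta)&\hbox{at an upward jump}.\end{cases}
\]
Since $f(z_l)>0$, the quantile is at $x=1/8+o(1)$ in the first case and at $x=-3/8+o(1)$ in the second. Both values lie inside the permitted range of $x$. Because $S$ is even, one of $\pm\tau_l$ is a downward jump and the other is an upward jump. The limiting length is therefore
\[
2z_l+(1/8-3/8)\delta+o(\delta)=w_{\alpha_l}-\delta/4+o(\delta),
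\]
which completes the proof. \qed

\end{document}
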